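# PCA with Missing Data: The Optimal Sample Complexity is Quadratic in the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Vaswani and Guo analyzed PCA with missing data as an instance of correlated-PCA. Their sample complexity grows as $f^2$, where $f$ is the condition number of the rank-$r$ data covariance, and they introduced cluster-EVD to reduce this dependence. We determine how far it can be reduced in their missing-data model. Suppose that each of the $n$ coordinates is missing at most a fraction $b$ of the time. We show that, for large rank and small $\epsilon$, the minimax number of samples for subspace error $\epsilon$ is of order
$$bf(1+bf)\,\frac{r\log n}{\epsilon^2}.$$
The lower bound holds for every estimator, although the observed entries are noise-free and the eigenvalues form two tight clusters. A polynomial-time algorithm, whitened-EVD, attains it. The $f^2$ growth appears as soon as $q^2+b>1$, where $q$ is the noise-to-signal parameter of correlated-PCA.

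## 1 Introduction

When exactly low-rank data are fully observed, Principal Components Analysis (PCA) finds their subspace as soon as the samples span it. The condition number $f$ plays no role. The same is true of matrix completion from uniformly sampled entries [6].

Vaswani and Guo [1] allow a deterministic pattern of missing entries and treat the effect of zero-filling as data-dependent noise. They show that eigenvalue decomposition (EVD) reaches error $\epsilon$ from order $f^2r^2\log n/\epsilon^2$ samples, provided that the missing fraction is small enough. Later work [2, 3, 4] replaces $r^2$ by $r$ but keeps $f^2$. It is natural to suspect that this factor comes from the algorithm or from its analysis. We show that it belongs to the problem.

**Contributions.** (1) We prove that every estimator needs order $f^2r\log n/\epsilon^2$ samples for each fixed pair $(q,b)$ with $q^2+b>1$. This holds for i.i.d. data with two tight eigenvalue clusters. (2) For $q$ close to one, we prove the lower bound $bf(1+bf)r\log n/\epsilon^2$ with an absolute constant, using the moving-object support model of [1]. (3) We give an algorithm that matches this bound. It needs no incoherence, no clustering, and no relation between $b$ and $f$.

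To our knowledge, these are the first minimax bounds for this problem. The closest upper bounds are in [4, 5, 8]. The closest lower bounds require additive noise [8], concern the covariance instead of its range [9, 10], or apply to one algorithm [11]. Sec. 4 compares them with ours.

**Notation.** A prime denotes transpose and $\|\cdot\|$ is the Euclidean or spectral norm. A basis matrix has orthonormal columns, and $I_{\mathcal T}$ consists of the columns $e_i$, $i\in\mathcal T$, of the identity. The subspace error $\mathrm{SE}(\hat P,P)=\|(I-\hat P\hat P')P\|$ is a metric on $r$-dimensional subspaces. The letters $c,C$ denote positive absolute constants, while $c_{q,b},C_{q,b}$ may depend on $q$ and $b$.

### 1.1 PCA-missing: Problem Definition

For $t=1,\dots,\alpha$ we observe
$$y_t=\ell_t-I_{\mathcal T_t}I_{\mathcal T_t}{}'\ell_t,\qquad \ell_t=Pa_t .$$
Here $P$ is an unknown $n\times r$ basis matrix with $r<n$. The sets $\mathcal T_t$ of missing entries are deterministic and known.

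**Assumption 1.1.** The $a_t$ are independent, with mean zero and common covariance $\Lambda=\mathrm{diag}(\lambda_j)$. They satisfy $(a_t)_j^2\le\eta\lambda_j$. Units are chosen so that $1\le\lambda_j\le f$. We write $\Sigma=P\Lambda P'$.

**Assumption 1.2.** For every $t$, $\|I_{\mathcal T_t}{}'P\|\le q$. Every index belongs to at most $b\alpha$ of the sets $\mathcal T_t$.

These are Assumptions 1.1 and 1.2 of [1], specialized to missing data, with $b=\beta/\alpha$. That paper allows any $q<1$. Once $P$ is known, $q<1$ ensures that each $\ell_t$ is determined by its observed entries.

An estimator may use all the parameters and returns an $n\times r$ basis matrix $\hat P$. It is *$(\epsilon,\delta)$-accurate* if $\mathrm{SE}(\hat P,P)\le\epsilon$ with probability at least $1-\delta$ on every instance satisfying the assumptions. Let $\alpha^*$ be the smallest $\alpha\ge r$ for which an $(\epsilon,n^{-10})$-accurate estimator exists.

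### 1.2 An example

Take $K$ coordinates that sum to zero, and erase each of them in turn. Then $b=1/K$ and $q^2=1-1/K$. The $K-1$ visible entries obey no linear relation, so every nearby hyperplane also fits the data exactly. Only the statistics of the data can identify the subspace.

Moreover, a component along the all-ones direction looks the same as an in-subspace component about $\sqrt K$ times larger. If the in-subspace variance is $f$, the all-ones direction is therefore seen through noise of variance about $bf$. Our hard instances combine copies of this example.

## 2 Lower Bound

**Theorem 2.1 (lower bound).** Let $0<b<1/2$, $q<1$, $f\ge2$, $\eta\ge16$, $n\ge2r$ and $\delta\le1/8$. Suppose that an $(\epsilon,\delta)$-accurate estimator exists for a sample size $\alpha\ge r$.

1. If $q^2+b>1$, $r\ge C_{q,b}$ and $\epsilon\le c_{q,b}$, then
$$\alpha\ge c_{q,b}\,\eta r\,\frac{f^2}{\epsilon^2}\log\frac1\delta .$$
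This holds even if the $a_t$ are i.i.d. with a known distribution.

2. If $q^2\ge1-b^2/25$, $r\ge300/b^4$ and $\epsilon\le1/16$, then
$$\alpha\ge c\,\eta r\left(1+\frac{bf(1+bf)}{\epsilon^2}\right)\log\frac1\delta .$$
This holds even if the distinct missing sets are disjoint and each occurs during a single time interval.

In both parts, the eigenvalues can be restricted to at most two clusters, each with condition number at most $1.01$.

*Proof:* We construct two subspaces whose visible parts differ mainly by a rotation of the coefficient vector. The details are in Sec. 6.

The supports in part 2 satisfy the moving-object model, Assumption 1.3 of [1], with $\rho=1$. Thus neither that model nor eigenvalue clustering removes the $f^2$.

## 3 Whitened-EVD

### 3.1 Whitened-EVD algorithm

The usual remedy for missing data averages each product of two coordinates over the times at which both are seen [8, 9, 10]. Its error is proportional to the largest eigenvalue of $\Sigma$, which can hide the small eigenvalues. We apply the same correction after whitening the data by an estimate of $\Sigma+\tau I$.

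Whitening turns missing coordinates into missing subspaces. These stay well spread over time as long as $\tau$ is at least of order $bf$. We reach that value by halving $\tau$ on successive batches. Recursive preconditioning of this kind has been used for row sampling [13] and private covariance estimation [12].

**Algorithm 1 (whitened-EVD).** Set $J=\max\{0,\lfloor\log_2\frac1{96b}\rfloor\}$, $\tau_j=2^{-j}f$ and $\Gamma_0=2fI$. If $J=0$, use all the data as one batch, with $\alpha_0=\alpha$. Otherwise take consecutive batches of sizes
$$\alpha_j=\left\lfloor 2^{j-J-2}\alpha+\frac{\alpha}{2J+2}\right\rfloor,\qquad j=0,\dots,J.$$
These sizes sum to at most $\alpha$. For $j=0,\dots,J$, with sums taken over batch $j$:

1. Let $Q_t$ be the orthogonal projector onto $\mathrm{range}(\Gamma_j^{-1/2}I_{\mathcal T_t})^\perp$.
2. Solve the following linear system for a symmetric matrix $\hat S$:
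$$\sum_tQ_t\hat SQ_t=\sum_tQ_t\Gamma_j^{-1/2}y_ty_t'\Gamma_j^{-1/2}Q_t .$$
3. Set $\hat\Sigma_j=\Gamma_j^{1/2}\hat S\Gamma_j^{1/2}$ and $\Gamma_{j+1}=2(\hat\Sigma_j+\tau_{j+1}I)$.

Output the top $r$ eigenvectors $\hat P$ of $\hat\Sigma_J$. If a step is undefined, output any basis matrix.

### 3.2 Main result

**Theorem 3.1 (whitened-EVD result).** Let $0<\epsilon\le1$, and suppose that the following hold.

1. Assumptions 1.1 and 1.2 hold with $0<b<1/2$ and any $q\le1$.
2. The sample size satisfies
$$\alpha\ge\frac{C\eta r\log n}{(1-2b)^2}\left(\log\frac1b+\frac{bf(1+bf)}{\epsilon^2}\right).$$

Then Algorithm 1 gives $\mathrm{SE}(\hat P,P)\le\epsilon$ with probability at least $1-(J+1)n^{-11}$.

*Proof:* See Sec. 7.

Taking $\delta=n^{-10}$ in Theorem 2.1 gives matching bounds.

**Corollary 3.2 (minimax sample complexity).** Let $q<1$, $f\ge2$, $\eta\ge16$ and $n\ge2r$.

1. If $b<1/2$, $q^2+b>1$, $r\ge C_{q,b}$ and $\epsilon\le c_{q,b}$, then $\alpha^*$ equals $\eta f^2r\log n/\epsilon^2$ up to factors depending only on $q$ and $b$.
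2. If $b\le0.49$, $q^2\ge1-b^2/25$, $r\ge300/b^4$ and $\epsilon^2\le\min\{1/256,\ bf/\log(1/b)\}$, then, up to absolute constants,
$$\alpha^*\asymp\eta\,bf(1+bf)\,\frac{r\log n}{\epsilon^2}.$$

The effective condition number is thus $bf$. The factor $bf(1+bf)$ is the familiar spiked-covariance factor $\sigma^2(1+\sigma^2)$ [18], at the noise level $\sigma^2=bf$ suggested by Sec. 1.2.

## 4 Discussion

**The range of $q$ and $b$.** If $b\ge1/2$ and $q^2\ge1/2$, the subspace need not be identifiable. The lines spanned by $e_1+e_2$ and $e_1-e_2$ cannot be distinguished when the two coordinates are never seen together [8, Sec. 2.2].

The condition $q^2+b>1$ also cannot be relaxed, except possibly to equality. The next statement follows from a standard transversality argument (compare [7, 17]). We include it only to mark the scope of Theorem 2.1.

**Proposition 4.1.** If $q^2+b<1$ and $\alpha\ge C\eta r\log n/(1-q^2-b)^2$, then some estimator recovers $\mathrm{range}(P)$ exactly with probability at least $1-n^{-10}$.

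*Proof:* See Sec. 8.

**Comparison with simple-EVD and cluster-EVD.** The best guarantee for simple-EVD in this line of work [4] requires $b\lesssim\epsilon^2/(qf)^2$ and $\alpha\gtrsim q^2f^2r\log n/\epsilon^2$. Theorem 3.1 allows every $b<1/2$.

For $q\ge1/4$, the hypotheses of [1] imply $b\le\epsilon^2/f$. Running Algorithm 1 with this upper bound on $b$ needs only $O(\eta r\log n\log(f/\epsilon))$ samples. So the $f^2$ can be reduced to a logarithm in that regime, while it is unavoidable for fixed $(q,b)$ with $q^2+b>1$. Simple-EVD is faster than our algorithm, and it does not need to know the supports.

The cluster-EVD guarantee of [1] gains over simple-EVD when $q$ is small, which is consistent with our results. The concluding section of [2] announces, without proof, a cluster-EVD bound that is linear in $f$ under conditions that do not link $b$ to $f$. Letting $f\to\infty$ in part 2 of Theorem 2.1, with $b$ a small multiple of $\epsilon^2$, shows that a further condition is needed.

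**Comparison with other results for missing data.** NORST-miss [5] converges geometrically when incoherence forces $q$ to be small and $b\lesssim f^{-2}$. The deterministic nuclear-norm guarantee of [7] requires $q^2<1/4$ and an analogous condition on the rows. PrimePCA [8] converges under incoherence and a good initialization. These results concern regimes in which the matrix can be completed, whereas our hard instances have more than one valid completion.

The minimax lower bound in [8] treats a rank-one signal in additive noise. The bounds in [9, 10] concern covariance estimation, which has nonzero error even when the subspace is found exactly. A quadratic condition-number lower bound appears in [11], but only for ordinary spectral initialization.

## 5 Conclusions and Future Work

We found the minimax sample complexity of PCA-missing in the model of [1] and showed that its quadratic dependence on $f$ is intrinsic.

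Several finer questions remain open. We have not treated the line $q^2+b=1$, and we have not optimized the rank requirement or the factor $(1-2b)^{-2}$. The sharp dependence on $b$ is proved only for $q^2\ge1-b^2/25$. That proof lets the distribution of $a_t$ vary with $t$ at fixed covariance, as [1] permits. For i.i.d. data our bounds are sharp in $f,r,n,\eta$ and $\epsilon$, but the dependence on $b$ could be different.

# Supplementary Material

## 6 Proof of Theorem 2.1

### 6.1 Overall idea

Start with one weak direction of variance $1$ and several strong directions of variance $f$. Tilt the weak direction by an angle $\theta$ toward a vector that the missing entries disguise as a strong direction. In standardized coordinates, the visible data undergo a shear of size $\theta/\sqrt f$. This gives a lower bound linear in $f$.

To obtain $f^2$, we also tilt the strong directions, by an angle of order $\theta/f$. We choose this second tilt so that, under every missing pattern, it completes the shear to an infinitesimal rotation. A rotation preserves the covariance, so the remaining difference has size only $\theta/f$.

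### 6.2 Main lemmas

Write $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. This quantity does not increase when the same map is applied to both laws. We use Le Cam's inequality [16, Ch. 2]: the two error probabilities of any test between $\bigotimes_t\mu_t$ and $\bigotimes_t\nu_t$ sum to at least $\frac12\prod_t(1-H^2(\mu_t,\nu_t)/2)^2$.

The first lemma turns a small hard pair into a hard pair of rank $r$.

**Lemma 6.1.** Let $B_+,B_-$ be $n_0\times r_0$ matrices. Suppose that the following hold.

1. $B_+'B_+=B_-'B_-$ is diagonal with condition number at most $f$.
2. The two ranges are more than $2\epsilon$ apart, and both satisfy Assumption 1.2 for the same sets $\mathcal T_t$.
3. For each sign $\sigma$, the vectors $\xi_t^\sigma$ are independent, with mean zero, identity covariance and $|(\xi_t^\sigma)_j|\le s_j$.
4. For every $t$, the visible parts of $B_+\xi_t^+$ and $B_-\xi_t^-$ have $H^2\le\Delta\le1$.
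5. $\eta\ge16$, $r\ge r_0+4\sum_js_j^2/\eta$ and $n\ge n_0+r$.

Then an $(\epsilon,\delta)$-accurate estimator with $\delta\le1/8$ requires $\alpha\ge\log(1/\delta)/(6\Delta)$.

*Proof.* Rescale so that the $j$-th column of $B_\sigma$ is $\sqrt{\lambda_j}\,p_j^\sigma$, with $\|p_j^\sigma\|=1$ and $\lambda_j\in[1,f]$. By condition 5, there are positive integers $m_j\ge4s_j^2/\eta$ that sum to $r$.

Let $W_j$ be a basis matrix for $\mathbf 1^\perp\subset\mathbb R^{m_j}$. Let $E_j$ consist of $m_j-1$ standard basis vectors on new coordinates that are never missing, with different coordinates for each $j$. Define the $j$-th blocks of $P$ and $a_t$ by
$$P^{(j)}=\frac{p_j^\sigma\mathbf 1'}{\sqrt{m_j}}+E_jW_j',\qquad 
a_t^{(j)}=\sqrt{\lambda_j}\left(\frac{(\xi_t^\sigma)_j\mathbf 1}{\sqrt{m_j}}+W_jW_j'\chi_{t,j}\right),$$
where the $\chi_{t,j}$ are independent vectors of uniform random signs.

Then $P$ is a basis matrix and $a_t$ has diagonal covariance with blocks $\lambda_jI$. Each entry of $a_t^{(j)}$ has magnitude at most $\sqrt{\lambda_j}(\sqrt\eta/2+2)\le\sqrt{\eta\lambda_j}$. The vector $Pa_t$ equals $B_\sigma\xi_t^\sigma$ on the old coordinates. Its new coordinates are independent of the old ones, and their law does not depend on $\sigma$. The enlargement therefore preserves conditions 2 and 4.

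An accurate estimator identifies $\sigma$ with both error probabilities at most $\delta$. Hence
$$2\delta\ge\tfrac12(1-\Delta/2)^{2\alpha}\ge\tfrac12e^{-2\alpha\Delta}.$$
Finally, $\log\frac1{4\delta}\ge\frac13\log\frac1\delta$. ∎

The second lemma extends the example of Sec. 1.2 to any rational missing fraction.

**Lemma 6.2.** Let $b_0=p/K\in(0,1/2)$, with $p,K$ positive integers. Put $d=K-1$ and $N=\binom Kp$, and let $g=\mathbf 1/\sqrt N\in\mathbb R^N$. There are index sets $\mathcal S_1,\dots,\mathcal S_K$, an $N\times d$ basis matrix $\Phi$ with $\Phi'g=0$, and vectors $h_k\in\mathbb R^d$ such that:

1. each index lies in exactly $p$ of the sets, and $|\mathcal S_k|=b_0N$;
2. $g=\Phi h_k$ outside $\mathcal S_k$;
3. $\|I_{\mathcal S_k}{}'\Phi\|^2=1-b_0$.

*Proof.* Index the coordinates by the $p$-subsets $U$ of $\{1,\dots,K\}$, and let $\mathcal S_k=\{U:k\in U\}$. This gives item 1. Let $\Phi$ span the functions $x(U)=\sum_{i\in U}x_i$ with $\sum_ix_i=0$. This space has dimension $d$ and is orthogonal to $g$. It contains $\mathbf 1_{\mathcal S_k}-b_0\mathbf 1$, which is a nonzero constant outside $\mathcal S_k$. This gives item 2.

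Every function in the space is a multiple of $\mathbf 1_{\mathcal S_k}-b_0\mathbf 1$ plus a function $x(U)$ with $x_k=0$ and $\sum_ix_i=0$. The second part has mean zero on $\mathcal S_k$ and on its complement, so the two parts are orthogonal on both sets.

The first part has a fraction $1-b_0$ of its energy on $\mathcal S_k$. For the second part, a uniform $m$-subset $U$ of the other $K-1$ indices satisfies
$$\mathbb E\,x(U)^2=\frac{m(K-1-m)}{(K-1)(K-2)}\|x\|^2 .$$
Take $m=p-1$ and $m=p$, with weights $b_0$ and $1-b_0$. The energy fraction on $\mathcal S_k$ is then $(p-1)/(K-2)\le1/2<1-b_0$. This gives item 3. ∎

When $p=1$, we have $N=K$ and $\mathcal S_k=\{k\}$. In this case we take $[g,\Phi]$ to be the orthogonal discrete cosine matrix, whose entries have magnitude at most $\sqrt{2/K}$. With $\phi_k=\Phi'e_k$,
$$h_k=-\sqrt K\phi_k,\qquad\sum_k\phi_k=0,\qquad\sum_k\phi_k\phi_k'=I.\tag{1}$$

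### 6.3 Three constructions

Each construction is a linear map $B(\theta)=B_0+\theta B_1$ together with $K$ missing patterns. Its input $\xi$ consists of a weak coefficient $\omega\in\mathbb R$, strong coefficients $z_0\in\mathbb R^d$, and possibly further strong coefficients. Arrays are regarded as vectors with the Frobenius norm. Throughout, $|\theta|\le1/8$.

In each case we find matrices $G_k$, independent of $\theta$, such that
$$B(\theta)\xi=B_0\xi^*\ \text{ on the entries visible under pattern }k,\qquad\xi^*=(I+\theta G_k)\xi.\tag{2}$$
Let $q(\theta)$ be the smallest $q$ for which the range of $B(\theta)$ and these patterns satisfy Assumption 1.2.

**Construction A (for $f\le K$).** Set
$$B(\theta)\xi=(\sqrt f\,\Phi z_0+\theta g\omega,\ \omega)\in\mathbb R^{N+1}.$$
Pattern $k$ erases $\mathcal S_k$. By Lemma 6.2, (2) holds with $z_0^*=z_0+\theta h_k\omega/\sqrt f$ and $\omega^*=\omega$. Since $\|I_{\mathcal S_k}{}'g\|^2=b_0$, we have
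$$q(\theta)^2\le1-b_0+\theta^2b_0.$$

**Construction B (for $f>K$).** The further coefficients form a $d\times d$ matrix $Z$ with trace zero. The output is the $N\times(d+1)$ array
$$B(\theta)\xi=\Big[\ \sqrt f\,\Phi z_0+\theta g\omega,\quad\Phi\big(\sqrt f\,Z+\omega I/\sqrt d\big)-\theta\sqrt{d/f}\;gz_0'\ \Big].$$
Pattern $k$ erases the rows in $\mathcal S_k$. Substitute $g=\Phi h_k$ on the other rows and separate the trace. This gives (2) with
$$z_0^*=z_0+\frac\theta{\sqrt f}h_k\omega,\qquad\omega^*=\omega-\frac\theta{\sqrt f}h_k'z_0,\tag{3}$$
$$Z^*=Z-\frac{\theta\sqrt d}f\Big(h_kz_0'-\frac{h_k'z_0}dI\Big).$$
The part of $G_k$ in (3) is antisymmetric. Hence
$$\|G_k+G_k'\|\le2\sqrt d\,\|h_k\|/f.\tag{4}$$

The range of $B_0$ consists of all arrays with columns in $\mathrm{range}(\Phi)$. Also, $B_1\xi$ is orthogonal to that range and $\|B_1\xi\|\le\|B_0\xi\|$. Therefore $q(\theta)\le\sqrt{1-b_0}+|\theta|$.

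**Construction C (for $f>K$ and $p=1$).** The further coefficients are $z_1,\dots,z_K\in\mathbb R^d$. The output is a $K\times(K+1)$ array with columns
$$x_l=\sqrt f\,\Phi z_l+g\mu_l,\qquad l=0,\dots,K,$$
where
$$\mu_0=\theta\omega,\qquad\mu_l=\frac\omega{\sqrt K}+\frac\theta{\sqrt f}\phi_l'z_0\quad(l\ge1).$$
Pattern $k$ erases row $k$ in every column except column $k$. These patterns are disjoint.

For $l\ge1$, write $g\mu_l=g\mu_k+g(\mu_l-\mu_k)$. On the visible entries, the last $g$ can be replaced by $\Phi h_k$; for $l=k$ that term is zero. Using (1), we get (2) with $z_0^*,\omega^*$ as in (3) and
$$z_l^*=z_l+\frac{\theta\sqrt K}f\phi_k(\phi_k-\phi_l)'z_0\qquad(l\ge1).\tag{5}$$

We claim that $q(\theta)^2\le1-1/(4K^2)$. Let $X$ be a unit array supported on pattern $k$. Its columns are $c_le_k$, with $c_k=0$. Define
$$w_l=c_l\ \ (l\ne k),\qquad w_k=-\theta\sqrt Kc_0-\sum_{l\ge1}c_l,\qquad v=-\frac\theta f\sum_{l\ge1}w_l\phi_l .$$
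Let $Y$ have columns $gw_0+\Phi v,\ gw_1,\dots,gw_K$. For every $\xi$,
$$\langle Y,B(\theta)\xi\rangle=\sqrt f\,v'z_0+\sum_{l\ge0}w_l\mu_l=0.$$
Cauchy–Schwarz gives $\|w\|^2\le K(1+\theta^2)$, and so $\|v\|\le|\theta|\|w\|/f\le0.13/\sqrt K$. It follows that $\langle Y,X\rangle\ge0.87/\sqrt K$ and $\|Y\|\le1.14\sqrt K$. Thus $X$ is at distance at least $1/(2K)$ from the range of $B(\theta)$, which proves the claim.

**Spectrum and separation.** In all three constructions,
$$B_0'B_1=0,\qquad\|B_0\xi\|^2=\omega^2+f(\|\xi\|^2-\omega^2),\qquad\|B_1\xi\|^2=\omega^2+\kappa\|z_0\|^2 .$$
Here $\kappa$ is $0$, $d/f$ and $1/f$, respectively; the last case uses (1).

Set $\theta=2\epsilon$ and $B_\pm=B(\pm\theta)$. Then $B_+'B_+=B_-'B_-$ is diagonal, with entries among $1+\theta^2$, $f$ and $f+\kappa\theta^2$. This gives condition 1 of Lemma 6.1 and the clustering claim of the theorem.

The matrix $B_-'B_+$ is also diagonal, with $\omega$-entry $1-\theta^2$. One principal angle between the two ranges therefore has sine $2\theta/(1+\theta^2)>2\epsilon$.

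Finally, divide time into $K$ intervals of length at most $\lceil\alpha/K\rceil$, and use pattern $k$ on interval $k$. Each coordinate is then missing at most $p\lceil\alpha/K\rceil$ times.

### 6.4 Proof of part 1

Fix a rational $b_0=p/K$ with $1-q^2<b_0<b$. Use Construction A if $f\le K$ and Construction B otherwise. Their dimensions $n_0,r_0$ are bounded in terms of $q,b$.

For $\epsilon\le c_{q,b}$ we have $q(\pm\theta)\le q$ and $\|\theta G_k\|\le1/2$. For $\alpha\ge r\ge C_{q,b}$ we have $p\lceil\alpha/K\rceil\le b\alpha$. Thus Assumption 1.2 holds. Moreover,
$$\|G_k+G_k'\|\le C_{q,b}/f.$$
This follows from (4) for Construction B, and from $f\le K$ for Construction A.

Fix a smooth, nonnegative, radial function $\psi$ on $\mathbb R^{r_0}$, supported in a ball of some radius $L$, such that $\psi^2$ is a density with identity covariance. Put $R=\eta r/(8r_0L^2)$, which is at least one for $r\ge C_{q,b}$. With probability $1/R$, let $\xi_t$ be $\sqrt R$ times a draw from $\psi^2$. Otherwise let $\xi_t=0$. Use this law for all $t$ and both signs. Conditions 3 and 5 of Lemma 6.1 hold with $s_j=L\sqrt R$.

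Because $\psi$ is radial, applying an invertible matrix $M$ to a draw from $\psi^2$ gives the density $\psi_S^2$, where
$$\psi_S(x)=(\det S)^{-1/4}\psi(S^{-1/2}x),\qquad S=MM'.$$
The map $S\mapsto\psi_S\in L^2$ is smooth, hence Lipschitz on the compact convex set $\{I/4\preceq S\preceq9I/4\}$. For $M=I\pm\theta G_k$, the two values of $S$ lie in this set and differ by $2\theta(G_k+G_k')$. By (2), the visible laws satisfy
$$H^2\le C_{q,b}\frac{\theta^2}{Rf^2}\le C_{q,b}\frac{\epsilon^2}{\eta rf^2}.$$
Lemma 6.1 gives the bound. The $a_t$ built in that lemma are i.i.d., with the same law under both hypotheses. ∎

### 6.5 Proof of part 2

Take $p=1$ and $K=\lceil2/b\rceil$, so that $5\le K\le2.5/b$ and $r\ge7K^4$. Then $\lceil\alpha/K\rceil\le b\alpha$. Constructions A and C both have
$$q(\pm\theta)^2\le1-\frac1{4K^2}\le q^2,\qquad r_0\le K^2,\qquad n_0\le r.$$
Put $R=\eta r/2000$, and note that $R\ge K+1$.

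First take $B_+=e_1$ and $B_-=e_2$ in $\mathbb R^2$, with nothing missing. Let $\xi_t$ equal each of $\pm\sqrt R$ with probability $1/(2R)$, and zero otherwise. Then $H^2=2/R$, so Lemma 6.1 gives $\alpha\ge c\eta r\log(1/\delta)$.

This proves the constant term of the bound. It proves the whole bound when $f\le K$ and $\theta\sqrt{K/f}>1/8$, since then $bf(1+bf)/\epsilon^2\le C$. In the remaining cases, use Construction A if $f\le K$ and Construction C if $f>K$.

*Step 1: decomposing $G_k$.* Let $e_\omega$ be the unit vector of the weak coefficient. Regard $\phi_k$ as a vector in the $z_0$ block, and regard $(z_1,\dots,z_K)$ as an element of $\mathbb R^K\otimes\mathbb R^d$. Then
$$\theta G_k=A_k+\sum_i\gamma_iv_iu_i',\qquad A_k'=-A_k,$$
with the following terms.

- In Construction A, $A_k=0$ and the only term is $(\gamma_0,u_0,v_0)=(-\theta\sqrt{K/f},\ e_\omega,\ \phi_k)$.
- In Construction C, (3) gives $A_k=\theta\sqrt{K/f}\,(e_\omega\phi_k'-\phi_ke_\omega')$. By (5), the terms are $(\gamma_0,u_0,v_0)=(\theta K/f,\ \phi_k,\ g\otimes\phi_k)$ and $(\gamma_l,u_l,v_l)=(-\theta\sqrt K/f,\ \phi_l,\ e_l\otimes\phi_k)$ for $l=1,\dots,K$.

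The sum $\sum_i\gamma_i^2$ equals $\theta^2K/f$ in the first case and $2\theta^2K^2/f^2$ in the second. In both cases,
$$|\gamma_i|\le\frac18,\qquad\sum_i(u_iu_i'+v_iv_i')\preceq2I,\qquad\sum_i\gamma_i^2\le\frac{C\epsilon^2}{bf(1+bf)}.\tag{6}$$

Let $\mathcal V$ consist of $e_\omega$ and all the vectors $u_i,v_i$, over all $k$. These have norm at most one. We need two facts.

(i) For every $\xi$, the vector $\theta G_k\xi$ is a combination of elements of $\mathcal V$ whose coefficients have absolute sum at most $\|\xi\|/2$. This is immediate for Construction A. For Construction C, the term $A_k\xi$ contributes at most $2\theta\|\xi\|$. By Cauchy–Schwarz, so does $\sum_i\gamma_i(u_i'\xi)v_i$. In particular, $\|\theta G_k\|\le1/2$.

(ii) In suitable coordinates, one vector $\rho$ with $\|\rho\|\le3$ dominates every element of $\mathcal V$ entrywise in absolute value. To see this, use the basis $[g,\Phi]\otimes I$ on the last block, which keeps $B_\pm'B_\pm$ diagonal. The entries of $\phi_k$ are at most $\sqrt{2/K}$ in magnitude. The same holds for $g\otimes\phi_k$, which is supported on a fixed set of $d$ coordinates. The $Kd$ entries of $e_l\otimes\phi_k$ are at most $2/K$ in magnitude. Including $e_\omega$, we can take $\|\rho\|^2\le2+2+4+1$.

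*Step 2: the distributions.* Fix a pattern $k$ and a sign $\sigma$. By (6) and (i), the matrix
$$S_0=I+\theta^2G_kG_k'-\tfrac18\sum_i(u_iu_i'+v_iv_i')$$
satisfies $0\preceq S_0\preceq\frac54I$. Define the law of $\xi^*$ as follows.

- For each $i$ and each $c_1,c_2\in\{\pm1\}$, put mass $(1+8\sigma c_1c_2\gamma_i)/(32R)$ at $\sqrt R(c_1u_i+c_2v_i)$.
- For each vector $w$ of an orthonormal eigenbasis of $S_0$, with eigenvalue $\lambda$, put mass $1/(4r_0)$ at each of $\pm\sqrt{2r_0\lambda}\,w$.
- Put the remaining mass at zero.

The first group has total mass at most $(K+1)/(8R)\le1/8$, independently of $\sigma$. The second has total mass $1/2$. The law is thus well defined. It is symmetric, and its covariance is
$$S_0+\sum_i\Big[\tfrac18(u_iu_i'+v_iv_i')+\sigma\gamma_i(u_iv_i'+v_iu_i')\Big]=(I+\sigma\theta G_k)(I+\sigma\theta G_k)'.$$
At each time that uses pattern $k$, draw $\xi^*$ independently and set $\xi_t^\sigma=(I+\sigma\theta G_k)^{-1}\xi^*$. This vector has mean zero and identity covariance.

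*Step 3: boundedness.* For an atom of the first group, $\|\xi_t^\sigma\|\le4\sqrt R$. Since $\xi_t^\sigma=\xi^*-\sigma\theta G_k\xi_t^\sigma$, facts (i) and (ii) give $|(\xi_t^\sigma)_j|\le4\sqrt R\rho_j$. For the other atoms, $\|\xi_t^\sigma\|^2\le10r_0$.

We may therefore choose the $s_j$ with $\sum_js_j^2\le144R+10r_0^2$. Condition 5 of Lemma 6.1 follows from $R=\eta r/2000$, $\eta\ge16$ and $r\ge7r_0^2$.

*Step 4: the distance.* By (2), the visible data are the same function of $\xi^*$ under both hypotheses. Only the masses in the first group depend on $\sigma$. Using $(\sqrt{1+x}-\sqrt{1-x})^2\le2x^2$ for $|x|\le1$, we get
$$H^2\le\Delta:=\frac{16}R\sum_i\gamma_i^2\le\frac{C\epsilon^2}{\eta r\,bf(1+bf)} .$$
Also $\Delta\le1$, because $\sum_i\gamma_i^2\le1/32$. Lemma 6.1 completes the proof. ∎

## 7 Proof of Theorem 3.1

### 7.1 Matrix Bernstein inequality

We use the following result [15]. If $X_t$ are independent, zero-mean, symmetric $n\times n$ matrices with $\|X_t\|\le L$ and $\|\sum_t\mathbb EX_t^2\|\le v$, then
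$$\Pr\Big(\Big\|\sum_tX_t\Big\|\ge s\Big)\le2n\exp\Big(-\frac{s^2}{2v+2Ls/3}\Big).$$
In particular, consider at most $m$ independent vectors with $\|x_t\|^2\le\eta r$ and $\mathbb Ex_tx_t'\preceq I$. Taking $L=\eta r$ and $v=m\eta r$ gives, for $0<u\le1$,
$$\Pr\Big(\Big\|\frac1m\sum_t(x_tx_t'-\mathbb Ex_tx_t')\Big\|\ge u\Big)\le2n\,e^{-mu^2/(3\eta r)}.\tag{7}$$

### 7.2 Main lemmas

**Lemma 7.1 (whitening).** Consider a batch of $m$ times in which each index is missing at most $b_*m$ times. Let $\Gamma\succ0$, and let $Q_t$ project orthogonally onto $\mathrm{range}(\Gamma^{-1/2}I_{\mathcal T_t})^\perp$. Then $Q_t\Gamma^{-1/2}y_t=Q_t\Gamma^{-1/2}\ell_t$, and
$$\frac1m\sum_t(I-Q_t)\preceq\mathrm{cond}(\Gamma)\,b_*I.$$

*Proof.* The first claim holds because $y_t-\ell_t$ is supported on $\mathcal T_t$. Let $D_t=I_{\mathcal T_t}I_{\mathcal T_t}{}'$. For any $x$, the vector $\Gamma^{1/2}(I-D_t)\Gamma^{-1/2}x$ lies in the range of $Q_t$. Hence
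$$\|(I-Q_t)x\|^2\le\|\Gamma^{1/2}D_t\Gamma^{-1/2}x\|^2\le\|\Gamma\|\,\|D_t\Gamma^{-1/2}x\|^2 .$$
Average over $t$ and use $\frac1m\sum_tD_t\preceq b_*I$. ∎

**Lemma 7.2 (debiasing).** Let $Q_1,\dots,Q_m$ be orthogonal projectors with average $\bar Q\succeq(1-\bar b)I$, where $\bar b<1/2$. The map $\mathcal A(X)=\frac1m\sum_tQ_tXQ_t$ is invertible on symmetric matrices, and
$$\|X\|\le\frac{\|\mathcal A(X)\|}{(1-\bar b)(1-2\bar b)}.$$

*Proof.* Let $F_t=\bar Q^{-1}Q_t-I$. These matrices average to zero, so
$$\bar Q^{-1}\mathcal A(X)\bar Q^{-1}=X+\frac1m\sum_tF_tXF_t'.$$
Since $Q_t^2=Q_t$, we have $\frac1m\sum_tF_tF_t'=\bar Q^{-1}-I\preceq\frac{\bar b}{1-\bar b}I$. Using $-\|X\|I\preceq X\preceq\|X\|I$, the last term in the display has norm at most $\frac{\bar b}{1-\bar b}\|X\|$. Therefore
$$\frac{1-2\bar b}{1-\bar b}\|X\|\le\frac{\|\mathcal A(X)\|}{(1-\bar b)^2}.\qquad∎$$

The last lemma is a relative $\sin\theta$ bound of the type surveyed in [14].

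**Lemma 7.3.** Let $\tau>0$ and $\zeta(1+\tau)\le1/4$. Suppose that
$$-\zeta(\Sigma+\tau I)\preceq\hat\Sigma-\Sigma\preceq\zeta(\Sigma+\tau I).$$
Then the top $r$ eigenvectors of $\hat\Sigma$ satisfy $\mathrm{SE}(\hat P,P)\le2\zeta\sqrt{\tau(1+\tau)}$.

*Proof.* Write $\hat\Sigma-\Sigma=\Gamma^{1/2}E\Gamma^{1/2}$, with $\Gamma=\Sigma+\tau I$ and $\|E\|\le\zeta$. Let $\hat P_\perp$ and $\hat\Lambda_\perp$ contain the bottom $n-r$ eigenvectors and eigenvalues of $\hat\Sigma$. The hypothesis and the min-max principle give $\|\hat\Lambda_\perp\|\le\zeta\tau$.

Put $X=P'\hat P_\perp$ and $s=\|\Lambda^{1/2}X\|$. Then $\mathrm{SE}(\hat P,P)=\|X\|\le s$ and $\|\Gamma^{1/2}\hat P_\perp\|\le s+\sqrt\tau$. The eigenvector equation gives
$$\Lambda X=X\hat\Lambda_\perp-(\Lambda+\tau I)^{1/2}P'E\Gamma^{1/2}\hat P_\perp .$$
Multiply on the left by $\Lambda^{-1/2}$ and use $\Lambda\succeq I$:
$$s\le\zeta\tau s+\zeta\sqrt{1+\tau}\,(s+\sqrt\tau)\le\frac s2+\zeta\sqrt{\tau(1+\tau)}.\qquad∎$$

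### 7.3 Proof of the theorem

Let $\tau=\tau_J$, so that $\tau\le192bf$. Set $\zeta_j=1/12$ for $j<J$, and
$$\zeta_J=\frac1{24}\min\Big\{1,\frac\epsilon{\sqrt{\tau(1+\tau)}}\Big\}.$$
We show by induction that, with high probability,
$$\Sigma+\tau_jI\preceq\Gamma_j\preceq3(\Sigma+\tau_jI).\tag{8}$$
This holds for $j=0$. Condition on the batches before $j$, and suppose that (8) holds. The projectors for batch $j$ are then fixed, and its samples remain independent.

If $J=0$, Lemma 7.1 shows that Lemma 7.2 applies with $\bar b=b$. If $J\ge1$, then
$$\alpha_j\ge\max\Big\{2^{j-J-2}\alpha,\ \frac{\alpha}{4J+4}\Big\}.$$
Each index is therefore missing for at most a fraction $2^{J+2-j}b$ of the batch. By (8), $\mathrm{cond}(\Gamma_j)\le6\cdot2^j$. Since $24\cdot2^Jb\le1/4$, Lemma 7.2 applies with $\bar b=1/4$.

Let $S=\Gamma_j^{-1/2}\Sigma\Gamma_j^{-1/2}$ and $x_t=Q_t\Gamma_j^{-1/2}\ell_t$. By (8), $S\preceq I$ and $\|x_t\|^2\le\|\Lambda^{-1/2}a_t\|^2\le\eta r$. Step 2 of the algorithm gives
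$$\mathcal A(\hat S-S)=\frac1{\alpha_j}\sum_t(x_tx_t'-\mathbb Ex_tx_t').$$
Apply (7) with $u=(1-2\bar b)\zeta_j/2$, followed by Lemma 7.2. We obtain $\|\hat S-S\|\le\zeta_j$, except with probability
$$2n\exp\Big(-\frac{\alpha_j(1-2\bar b)^2\zeta_j^2}{12\eta r}\Big)\le n^{-11}.$$
The last inequality uses the assumed sample size, together with $\alpha_j\ge\alpha/(4J+4)$ for $j<J$ and $\alpha_J\ge\alpha/4$.

On the good event,
$$\pm(\hat\Sigma_j-\Sigma)\preceq\zeta_j\Gamma_j\preceq3\zeta_j(\Sigma+\tau_jI).$$
For $j<J$, the right side is at most $\frac12(\Sigma+\tau_{j+1}I)$, which proves (8) for $j+1$. For $j=J$, we have $3\zeta_J(1+\tau)\le1/4$, and Lemma 7.3 gives
$$\mathrm{SE}(\hat P,P)\le6\zeta_J\sqrt{\tau(1+\tau)}\le\epsilon.$$
A union bound over the $J+1$ batches finishes the proof. ∎

## 8 Proof of Proposition 4.1

Let $u=(1-q^2-b)/3$. Apply (7) to the vectors $\Lambda^{-1/2}a_t$ with $m=\alpha$, once over all times and once over the missing times of each coordinate. All $n+1$ deviations are at most $u$ with probability at least $1-n^{-10}$.

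On this event, $L=[\ell_1,\dots,\ell_\alpha]$ has rank $r$. Let $V$ be a basis matrix for its row space. The restriction of $V$ to the missing times of any coordinate has squared norm at most
$$\bar b:=\frac{b+u}{1-u}<1-q^2.$$

Let $\tilde L$ be any completion whose column space satisfies the $q$-bound of Assumption 1.2. Let $\Pi$ project onto that space, and put $X=\tilde L-L$. Since $(I-\Pi)X=-(I-\Pi)L$, we have $X=\Pi X+(I-\Pi)XVV'$. The matrix $X$ is supported on the missing entries, so
$$\|X\|_F^2\le\|\Pi X\|_F^2+\|XV\|_F^2\le(q^2+\bar b)\|X\|_F^2 .$$
Hence $X=0$. The estimator that returns the column space of any such completion is exact. ∎
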